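\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A maximum principle for forward-backward stochastic Volterra equations with Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
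\maketitle

\noindent\textbf{Abstract:} We consider the control, under partial information, of a forward-backward system of stochastic Volterra equations with jumps. The coefficients are Lipschitz, the payoffs have local Lipschitz constants of linear growth, and the forward kernels may have fractional singularities. No differentiability is assumed. The adjoint system is formed on the given probability space, with generalised Jacobians along the optimal trajectory. We prove that it has solutions which satisfy the conditional optimality conditions up to an arbitrarily small $L^1$ error. The error can be removed if the control set is convex and the coefficients of the system have one-sided directional derivatives. An example shows that it cannot be removed in general. For convex control sets and under a concavity condition, the criterion is also sufficient. We apply the results to recursive utility with ambiguity and memory.

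\section{Introduction}

This paper extends the maximum principles of Agram, {\O}ksendal and Yakhlef \cite{AOY} for forward-backward stochastic Volterra equations (FBSVE) to coefficients that are not differentiable. We begin with an example which shows why this is needed.

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure on $\R_0=\R\setminus\{0\}$, with L\'evy measure $\nu$ and compensated measure $\tilde N$. Let $\mathbb F=\{\mathcal F_t\}$ be their augmented filtration. A right-continuous complete subfiltration $\mathbb G=\{\G_t\}$ describes what the controller knows. Suppose that a position $u$ generates a cash flow with memory,
\begin{equation}\label{ex1}
X(t)=x_0+\int_0^tk_1(t,s)X(s)ds+\int_0^tk_2(t,s)u(s)\big(\bar\mu(s)ds+dB(s)\big).
\end{equation}
The investor is averse to ambiguity, and uses the following Volterra version of the utility of Chen and Epstein \cite{CE}:
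\begin{equation}\label{ex2}
\begin{split}
Y(t)=X(T)&+\int_t^T\big(\gamma(t,s)Y(s)-\delta(t,s)|Z(t,s)|\big)ds\\
&-\int_t^TZ(t,s)dB(s)-\int_t^T\!\!\int_{\R_0}K(t,s,e)\tilde N(ds,de).
\end{split}
\end{equation}
Here $k_1,k_2$ and $\gamma,\delta\ge0$ are bounded Borel functions, and $\bar\mu$ is bounded and predictable. The problem is to maximise
\begin{equation}\label{ex3}
Y(0)-\tfrac12\E\int_0^Tu(s)^2ds
\end{equation}
over square integrable $\mathbb G$-predictable $u$. The generator has a kink at $z=0$, and we shall see that the optimal $Z$ can stay there during whole time intervals. Thus differentiability fails exactly where a maximum principle would use it.

The principles of \cite{AOY} require differentiability in the state, in the control and in the first time variable. They also assume that $Z$ and $K$ are $C^1$ in $t$, that the control set is open and convex, and that the adjoint equations are solvable. We replace these requirements by the Lipschitz and integrability assumptions (H) of Section 2. In the adjoint system, derivatives are replaced by elements of Clarke's generalised Jacobians. For the generator, whose jump argument is infinite dimensional, we use a strict prederivative. Our results are the following.
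\begin{itemize}
\item For every optimal control, the infimum over all adjoint processes of the $L^1$ error in the optimality conditions is zero (Theorem \ref{nec}). The control sets are arbitrary. We obtain a normal cone condition for controls that enter the noise coefficients, and a global maximum condition for those that do not.
\item If the coefficients of the system have one-sided directional derivatives, the conditions hold without error, with the normal cone replaced by its closed convex hull (Theorem \ref{exact}). For general Lipschitz coefficients this is false, even for a convex control set (Theorem \ref{counter}).
\item For a convex control set and under a concavity condition, a zero infimum implies optimality (Theorem \ref{suf}). For $C^1$ data the adjoint processes are unique, and we obtain the characterisation of critical points studied in \cite{AOY}, with no regularity in time (Corollary \ref{smooth}).
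\end{itemize}

The maximum principles for stochastic Volterra systems that we know of assume differentiability in the state. Besides \cite{AO,AOY}, see \cite{SWY,WZ} for Brownian forward-backward systems, \cite{DNY} for infinite horizon and delay, and \cite{WY,H} for second order principles for forward equations. We do not treat generators containing $Z(s,t)$, which \cite{SWY} allows, or second order conditions. For non-Volterra equations with nonsmooth coefficients, Mezerdi \cite{M}, Bahlali, Djehiche and Mezerdi \cite{BDM} and Hafayed \cite{Ha} construct adjoint processes on an extension of the probability space. Singular drifts with jumps are studied in \cite{KBMS}, and Wu and Ren \cite{WR} apply Clarke's gradients to an investment problem for a backward differential equation.

The papers closest to ours are \cite{AOY} and \cite{WZ}. For smooth data our adjoint system has the form found in \cite{Y,SWY,WZ}, with jumps added. The penalisation of the dynamics and the proximal analysis of a value function are techniques from deterministic nonsmooth analysis \cite{BZ,CL,CLSW}. The additional difficulty here is that approximate adjoint processes need not have a strongly convergent subsequence, so that one cannot pass to the limit in their products with the Jacobians.

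\section{Nonsmooth maximum principle for FBSVE}

We study the system
\begin{align}
X(t)&=\xi(t)+\int_0^tb(t,s,X(s),u(s),w(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dB(s)\nonumber\\
&\quad+\int_0^t\!\!\int_{\R_0}\theta(t,s,X(s),u(s),e)\tilde N(ds,de),\label{fw}\\
Y(t)&=\eta(t,X(T))+\int_t^Tg(t,s,X(s),Y(s),Z(t,s),K(t,s,\cdot),u(s),w(s))ds\nonumber\\
&\quad-\int_t^TZ(t,s)dB(s)-\int_t^T\!\!\int_{\R_0}K(t,s,e)\tilde N(ds,de),\label{bw}
\end{align}
where $X$ takes values in $\R^{d_1}$ and $Y$ in $\R^{d_2}$. We want to maximise
\[
J(u,w)=\E\Big[\int_0^Tf(s,X(s),Y(s),u(s),w(s))ds+\varphi(X(T))\Big]+\psi(Y(0)).
\]
The control $u$ takes values in an arbitrary nonempty set $U\subset\R^{d_3}$, and $w$ in a separable metric space $W$. The coefficients are defined for all $u\in\R^{d_3}$. The problem of \cite{AOY} corresponds to a one-point set $W$.

Fix $\alpha\in[0,1)$, $L>0$ and a positive function $\rho\in L^2(\nu)$. Put
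\[
\kappa=\kappa(t,s)=(t-s)^{-\alpha},\qquad \varpi(t)=(T-t)^{-\alpha}\ \ (t<T),\qquad\varpi(T)=1.
\]
Let $m_T$ and $m_0$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$ and at $0$, respectively. Let $\bX$ be the space of adapted processes with $\E\int|X|^2\varpi\,dm_T<\infty$. Let $\bU$ be the Hilbert space of $\mathbb G$-predictable processes with $\|u\|^2=\E\int_0^T|u|^2\varpi\,ds<\infty$. A control is \emph{admissible} if $u\in\bU$ is $U$-valued and $w$ is $\mathbb G$-predictable. We write $\E_s=\E[\,\cdot\,|\mathcal F_s]$, and we take predictable versions of all integrands.

By the \emph{argument} $a$ of a coefficient we mean those of the variables $x,y,z,k,u$ on which it depends, where $k\in L^2(\nu;\R^{d_2})$.

\medskip\noindent\textbf{Assumptions (H).}
\begin{enumerate}
\item All coefficients are jointly measurable. The functions $b,\sigma,\theta,g,f$ are predictable in $(s,\omega)$, the functions $\eta,\varphi$ are $\mathcal F_T$-measurable, $\psi$ is deterministic, and $\xi\in\bX$.
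\item The functions
\[
F_1=(b/\kappa,\ \sigma/\sqrt\kappa),\qquad F_2=\theta/(\rho\sqrt\kappa),\qquad F_3=\eta,\qquad F_4=g
\]
are $L$-Lipschitz in $a$. The functions $F_5=f$, $F_6=\varphi$, $F_7=\psi$ satisfy
$|F_i(a)-F_i(a')|\le L(1+|a|+|a'|)|a-a'|$.
\item There is a real process $\chi\in\bX$ such that, at $a=0$, we have $|F_i|\le\chi(s)$ for $i=1,2,4,5$ and $|F_i|\le\chi(T)$ for $i=3,6$.
\end{enumerate}
These assumptions are in force throughout. Equation \eqref{fw} is required for $m_T$-a.e.\ $t$, and \eqref{bw} for $m_0$-a.e.\ $t$. By Proposition \ref{tools} below they have a unique solution with $X\in\bX$ and
$\E\int\big(|Y(t)|^2+\int_t^T(|Z|^2+\|K\|_{L^2(\nu)}^2)ds\big)m_0(dt)<\infty$.

Fix an admissible control $(\hat u,\hat w)$. We mark the corresponding processes with a hat. The next notion is a form of the strict prederivative of Ioffe \cite{I}.

\begin{definition}\label{der}
Let $F$ map a separable Hilbert space into a Euclidean space. A nonempty, closed, bounded, convex set $D$ of linear maps is a \emph{derivative set} of $F$ at $\hat a$ if, for each $\varepsilon>0$ and all $a,a'$ sufficiently close to $\hat a$,
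\[
\inf_{A\in D}|F(a)-F(a')-A(a-a')|\le\varepsilon|a-a'|.
\]
\end{definition}

In finite dimensions Clarke's generalised Jacobian is a derivative set (see the Appendix). For $i\ne4$, let $D_i$ be the Clarke Jacobian of $F_i(\cdot,\hat w)$ along the hatted trajectory. Let $D_4$ be any measurable family of derivative sets of $g(\cdot,\hat w)$ along this trajectory, bounded by $L$ in operator norm. The ball of radius $L$ always qualifies. If $g$ depends on $k$ through a fixed finite dimensional projection, we take Clarke's Jacobian. If $g$ is $C^1$ in $a$, as in \cite{AOY}, we take the Fr\'echet derivative alone.

A \emph{selection} is a measurable choice of an element of each $D_i$. After undoing the normalisations in $F_1,F_2$, we denote its blocks by $b_x(t,s)$, $\sigma_u(t,s)$, $g_k(t,s)$, $\varphi_x$, and so on. The \emph{Hamiltonian functional} is
\begin{align*}
&H(s,x,y,z(\cdot),k(\cdot),u,w)=f(s,x,y,u,w)+\int_{[0,s)}\Lambda(t,s)\cdot g(t,s,x,y,z(t),k(t),u,w)\,m_0(dt)\\
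&\qquad+\int_{(s,T]}\Big(\E_sp(t)\cdot b(t,s,x,u,w)+q(t,s)\cdot\sigma(t,s,x,u)\\
&\hspace{5cm}+\int_{\R_0}r(t,s,e)\cdot\theta(t,s,x,u,e)\nu(de)\Big)m_T(dt).
\end{align*}
Replacing each coefficient by its selected linear map gives a linear function $H'(s,\cdot)$ of $(x,y,z(\cdot),k(\cdot),u)$. We denote its gradients in $x,y,u$ by $H_x(s),H_y(s),H_u(s)$. The \emph{adjoint system} of the selection is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&\lambda(0)=\psi_y,\qquad\lambda(s)=H_y(s)\quad(s>0),\\
&\Lambda(t,s)=\lambda(t)+\int_t^sg_z(t,s')^*\Lambda(t,s')dB(s')\\
&\hspace{3cm}+\int_t^s\!\!\int_{\R_0}\big(g_k(t,s')^*\Lambda(t,s'-)\big)(e)\tilde N(ds',de),\\
&p(T)=\varphi_x+\int\eta_x(t)^*\Lambda(t,T)m_0(dt),\qquad p(s)=H_x(s)\quad(s<T),\\
&p(t)=\E p(t)+\int_0^tq(t,s)dB(s)+\int_0^t\!\!\int_{\R_0}r(t,s,e)\tilde N(ds,de).
\end{aligned}\right.
\end{equation}
We require $\E\int|p|^2\varpi^{-1}dm_T$ and $\E\int(|\lambda(t)|^2+\int_t^T|\Lambda(t,s)|^2ds)m_0(dt)$ to be finite.

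Let $N_U$ be the limiting normal cone to the closure of $U$ (see the Appendix). It is the usual normal cone if $U$ is convex, and $\{0\}$ at interior points. Write $\hat H(s,w)$ for $H$ evaluated at the hatted state, at $\hat u(s)$ and at $w$. The \emph{defect} of a selection is
\begin{equation}\label{gap}
\Gamma=\E\int_0^T\dist\big(\E[H_u(s)|\G_s],N_U(\hat u(s))\big)ds+\sup_w\E\int_0^T\big(\hat H(s,w(s))-\hat H(s,\hat w(s))\big)ds,
\end{equation}
with the supremum over admissible $w$. Both terms are nonnegative. Since controls can be pasted along $\mathbb G$-predictable sets, $\Gamma=0$ if and only if the following conditions hold $ds\,dP$-a.e.:
\begin{align}
&\E[H_u(s)|\G_s]\in N_U(\hat u(s)),\label{mu}\\
&\E[\hat H(s,w(s))|\G_s]\le\E[\hat H(s,\hat w(s))|\G_s]\quad\text{for each admissible }w.\label{mw}
\end{align}

For the proofs we give each coefficient its own copy of the unknowns. Let $(S,\mu)$ be the disjoint union of the following finite measure spaces. They carry the completed $\sigma$-algebras indicated by (H).
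\begin{center}
\begin{tabular}{llll}
&points&measure&argument of $F_i$\\\hline
$S_1$&$(t,s,\omega)$, $s<t$&$\kappa\,\varpi(t)m_T(dt)\,ds\,dP$&$(X(s),u(s))$\\
$S_2$&$(t,s,\omega,e)$, $s<t$&$\mu|_{S_1}\otimes\rho^2\nu$&$(X(s),u(s))$\\
$S_3$&$(t,\omega)$&$m_0(dt)\,dP$&$X(T)$\\
$S_4$&$(t,s,\omega)$, $t<s$&$m_0(dt)\,ds\,dP$&$(X(s),Y(s),Z(t,s),K(t,s,\cdot),u(s))$\\
$S_5$&$(s,\omega)$&$ds\,dP$&$(X(s),Y(s),u(s))$\\
$S_6$&$\omega$&$dP$&$X(T)$\\
$S_7$&one point&unit mass&$Y(0)$
\end{tabular}
\end{center}
Put $S'=S_1\cup\dots\cup S_4$ and $S''=S\setminus S'$. We write $F$ and $D$ for $F_i$ and $D_i$ on $S_i$. Let $\bA$ be the space of \emph{all} square integrable functions on $S$ which take values, on $S_i$, in the argument space of $F_i$. The last column of the table defines the element of $\bA$ \emph{generated} by $(X,Y,Z,K,u)$. Let $\bF$ be the $L^2$ space on $S'$ with values in the target spaces of the $F_i$. For $a\in\bA$ we regard $F(a,w)$ as an element of $\bF$, and we put $\ell(a,w)=\int_{S''}F(a,w)d\mu$.

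For $h=((h_1^b,h_1^\sigma),h_2,h_3,h_4)\in\bF$, define $X$ and, by martingale representation, $(Y,Z,K)$ by
\begin{equation}\label{lin}
\begin{aligned}
X(t)&=\int_0^t\kappa h_1^b\,ds+\int_0^t\sqrt\kappa\,h_1^\sigma\,dB(s)+\int_0^t\!\!\int_{\R_0}\rho\sqrt\kappa\,h_2\,\tilde N(ds,de),\\
Y(t)&=h_3(t)+\int_t^Th_4(t,s)ds-\int_t^TZ(t,s)dB(s)-\int_t^T\!\!\int_{\R_0}K(t,s,e)\tilde N(ds,de).
\end{aligned}
\end{equation}
Let $\cK h$, $\cL u$ and $a_\xi$ be generated by $(X,Y,Z,K,0)$, $(0,0,0,0,u)$ and $(\xi,0,0,0,0)$, respectively. Then \eqref{fw}--\eqref{bw} is the equation
\[
R(a,u,w):=a-a_\xi-\cL u-\cK F(a,w)=0,
\]
and $J(u,w)=\ell(a,w)$ at its solution. A selection consists of a multiplication operator $A:\bA\to\bF$ with $|A|\le L$ pointwise, and a function $c\in\bA$ supported on $S''$. The following facts are proved in Section 3.

\begin{proposition}\label{tools}
The operators $\cK$ and $\cL$ are bounded, and the following statements hold.
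\begin{enumerate}
\item[(i)] Let $G:\bA\to\bF$ satisfy $|G(a)-G(a')|\le L|a-a'|$ pointwise. For $h\in\bA$ the equation $a=h+\cK G(a)$ has a unique solution. It is Lipschitz in $h$, with a constant independent of $G$. In particular, $R(\cdot,u,w)$ has a unique zero $a^{u,w}$, and $\|a-a^{u,w}\|\le C\|R(a,u,w)\|$.
\item[(ii)] For each selection, \eqref{adj} has a unique solution. If $\zeta$ is the unique solution of $\zeta=A^*\cK^*\zeta+c$, then $\pi=\cK^*\zeta$ is given by
\begin{equation}\label{pi}
\pi_1=\frac{(\E_sp(t),\ q/\sqrt\kappa)}{\varpi(t)},\quad\pi_2=\frac{r}{\varpi(t)\rho\sqrt\kappa},\quad\pi_3=\Lambda(t,T),\quad\pi_4=\Lambda(t,s-).
\end{equation}
Moreover $\cL^*\zeta=\varpi^{-1}\E[H_u|\G_\cdot]$. With $\Delta_wF=F(\hat a,w)-F(\hat a,\hat w)$ and $\Delta_w\ell=\ell(\hat a,w)-\ell(\hat a,\hat w)$, we have
\begin{equation}\label{dH}
\E\int_0^T\big(\hat H(s,w(s))-\hat H(s,\hat w(s))\big)ds=\Delta_w\ell+\ip{\zeta}{\cK\Delta_wF}.
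\end{equation}
\item[(iii)] Fix $a,u$, admissible $w_0,\dots,w_m$, and weights $\beta_j\ge0$ with sum $1$. There are admissible $w^k$, differing from $w_0$ on sets of $ds\,dP$-measure at most $(1-\beta_0)T$, such that
\[
(R,\ell)(a,u,w^k)\to\sum_j\beta_j(R,\ell)(a,u,w_j)\quad\text{in }\bA\times\R.
\]
\item[(iv)] Let $\mathfrak B=\{\cL v:v\in\bU,\ |v|\le1\}\cup\{\cK\Delta_wF:w\text{ admissible}\}$. Let $(\zeta_n)$ be bounded in $\bA$, let $|A_n|\le L$, and let $\varepsilon_n\ge0$ be uniformly bounded functions on $S'$ that tend to $0$ a.e. Then
\[
\sup_{h\in\mathfrak B}\int_{S'}\varepsilon_n\,|\cK^*\zeta_n|\,|(I-\cK A_n)^{-1}h|\,d\mu\to0.
\]
\end{enumerate}
\end{proposition}

\subsection{A sufficient maximum principle}

We say that a selection satisfies the \emph{concavity condition} if the following hold.
\begin{itemize}
\item For a.e.\ $(s,\omega)$, all $a=(x,y,z(\cdot),k(\cdot),u)$ and all $w\in W$,
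\[
H(s,a,w)-H(s,\hat a,w)\le H'(s,a-\hat a).
\]
\item The vector $p(T)$ is a supergradient, in the sense of convex analysis, of the function $x\mapsto\varphi(x)+\int\Lambda(t,T)\cdot\eta(t,x)m_0(dt)$ at $\hat X(T)$, and $\lambda(0)$ is a supergradient of $\psi$ at $\hat Y(0)$.
\end{itemize}
If $W$ is a point and the data are $C^1$ in $a$, this follows from concavity of these three functions.

\begin{theorem}\label{suf}
Let $U$ be convex. Suppose that there are selections which satisfy the concavity condition and have arbitrarily small defect. Then $(\hat u,\hat w)$ is optimal.
\end{theorem}

\begin{proof}
Let $a=a^{u,w}$. Since $a-\hat a=\cL(u-\hat u)+\cK(F(a,w)-F(\hat a,\hat w))$, every selection gives the identity
\begin{equation}\label{id}
\begin{split}
J(u,w)-J(\hat u,\hat w)={}&\big\{\ell(a,w)-\ell(\hat a,w)+\ip{\pi}{F(a,w)-F(\hat a,w)}-\ip{\zeta}{a-\hat a}\big\}\\
&+\ip{\cL^*\zeta}{u-\hat u}+\Delta_w\ell+\ip{\zeta}{\cK\Delta_wF}.
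\end{split}
\end{equation}
By \eqref{pi} and $\zeta=A^*\pi+c$, the three inequalities of the concavity condition, integrated and added, say that the expression in braces is nonpositive. If $u-\hat u$ is bounded, the second line is at most $(1+\|u-\hat u\|_\infty)\Gamma$, by Proposition \ref{tools}(ii) and the convexity of $U$. Hence $J(u,w)\le J(\hat u,\hat w)$. For general $u$, replace $u$ by $\hat u$ on $\{|u-\hat u|>k\}$ and let $k\to\infty$, using Proposition \ref{tools}(i).
\end{proof}

\subsection{A necessary maximum principle}

We now drop convexity and concavity. The following is our main result.

\begin{theorem}[Necessary maximum principle]\label{nec}
Assume (H), and let $(\hat u,\hat w)$ be optimal. Then for every $\varepsilon>0$ there is a selection whose adjoint processes satisfy $\Gamma\le\varepsilon$.
\end{theorem}

\begin{proof}
Controls with values in the closure of $U$ are uniform limits of $U$-valued ones, and $J$ is continuous in $u$. So we may assume that $U$ is closed. Put $\hat J=J(\hat u,\hat w)$.

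\emph{Step 1: penalisation.} Let $\mathcal M$ be the set of triples $(a,u,w)$ with $a\in\bA$, $(u,w)$ admissible, $\|a-\hat a\|\le1$ and $\|u-\hat u\|\le1$. It is complete for the metric $\mathsf d$ given by
\[
\mathsf d^2=\|a-a'\|^2+\|u-u'\|^2+\E\int_0^T1_{\{w\ne w'\}}ds.
\]
By (H) and dominated convergence, $R$ and $\ell$ are bounded and continuous on $\mathcal M$. The function $\ell(\cdot,w)$ is Lipschitz on bounded sets, uniformly in $w$. Proposition \ref{tools}(i) and optimality therefore give
\begin{equation}\label{err}
\ell(a,w)\le\hat J+C\|R(a,u,w)\|\quad\text{on }\mathcal M.
\end{equation}
Thus $\Phi_n=\ell-n\|R\|^2$ is at most $\hat J+C^2/n$, and it equals $\hat J$ at $(\hat a,\hat u,\hat w)$. Apply Lemma \ref{BP} with $\delta=n^{-1/2}$. We obtain maximisers $(a_n,u_n,w_n)\to(\hat a,\hat u,\hat w)$ of a perturbation of $\Phi_n$, at which $\Phi_n\ge\hat J$. Put
\[
R_n=R(a_n,u_n,w_n),\qquad\zeta_n=2nR_n,\qquad\pi_n=\cK^*\zeta_n.
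\]
By \eqref{err} we have $n\|R_n\|^2\le C\|R_n\|$, so $(\zeta_n)$ is bounded.

Expand the squares in the maximum property, and use the triangle inequality for the term in $w$. We get $o_n\in\bA$ and $o_n'\in\bU$, of norm at most $8n^{-1/2}$, such that on $\mathcal M$
\begin{equation}\label{max}
\begin{split}
&\ell(a,w)-\ell(a_n,w_n)+\ip{\pi_n}{F(a,w)-F(a_n,w_n)}-\ip{\zeta_n+o_n}{a-a_n}+\ip{v_n}{u-u_n}\\
&\qquad\le n\|R(a,u,w)-R_n\|^2+2n^{-1/2}\mathsf d\big((a,u,w),(a_n,u_n,w_n)\big)^2,
\end{split}
\end{equation}
where $v_n=\cL^*\zeta_n-o_n'$. After passing to a subsequence, we may assume that $\|a_n-\hat a\|,\|u_n-\hat u\|\le\frac12$, that $a_n\to\hat a$ and $u_n\to\hat u$ a.e., and that at almost every point $w_n=\hat w$ for large $n$.

\emph{Step 2: variation of $a$.} Set $\pi_n=1$ on $S''$. In \eqref{max} take $(u,w)=(u_n,w_n)$ and $a=a_n+1_Ed$. Here $E\subset S_i$ is measurable, and $d$ runs through a countable dense subset of a small ball. Since $E$ is arbitrary, we find that a.e., for all small $d$,
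\[
\pi_n\cdot\big(F(a_n+d,w_n)-F(a_n,w_n)\big)\le(\zeta_n+o_n)\cdot d+C_n|d|^2.
\]
In particular $|\zeta_n+o_n|\le L|\pi_n|$ on $S'$, and $|\zeta_n+o_n|\le L(1+2|a_n|)$ on $S''$. Fix $\varepsilon>0$ and a point of $S$ outside a null set. For large $n$, Definition \ref{der} and scaling in $d$ give
\[
(\zeta_n+o_n)\cdot d\ge\min_{A\in D}\pi_n\cdot Ad-\varepsilon|\pi_n||d|\quad\text{for all }d.
\]
By Lemma \ref{sep} we can write $\dist(\zeta_n+o_n,D^*\pi_n)=\varepsilon_n|\pi_n|$ with $\varepsilon_n\to0$ a.e. On $S'$ we have $\varepsilon_n\le2L$. On $S''$ we have $\varepsilon_n\le C(1+|a_n|+|\hat a|)$, so $\varepsilon_n\to0$ in $L^2(S'')$ by Vitali's theorem. Choose a selection $(A_n,c_n)$ that attains the distance. Then
\begin{equation}\label{approx}
\zeta_n-A_n^*\cK^*\zeta_n-c_n=e_n-o_n,\qquad|e_n|=\varepsilon_n|\pi_n|.
\end{equation}

\emph{Step 3: variation of $u$.} Keep $a_n$ and $w_n$ fixed. Replace $u_n$ by a constant $v$ from a countable dense subset of $U$, on an arbitrary $\mathbb G$-predictable set where $|v-u_n|$ is small. Then \eqref{max} shows that a.e.
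\[
v_n(s)\cdot(v-u_n(s))\le C_n|v-u_n(s)|^2\quad\text{for all }v\in U\text{ near }u_n(s).
\]
So $v_n(s)$ is a proximal normal to $U$ at $u_n(s)$. By the definition of $N_U$ and compactness of the unit sphere, $\dist(v_n/|v_n|,N_U(\hat u))\to0$ a.e., where $0/0=0$. This distance is at most $1$ and $(v_n)$ is bounded in $\bU$. The Cauchy--Schwarz inequality and $o'_n\to0$ yield
\begin{equation}\label{ulim}
\E\int_0^T\dist(\cL^*\zeta_n,N_U(\hat u))\,\varpi\,ds\to0.
\end{equation}

\emph{Step 4: variation of $w$.} Keep $a_n$ and $u_n$ fixed, and let $w$ be admissible. Apply Proposition \ref{tools}(iii) to $w_n$ and $w$, with weights $1-\beta$ and $\beta$, and pass to the limit in \eqref{max}. The first term on the right becomes $O(\beta^2)$. Dividing by $\beta$ and letting $\beta\downarrow0$, we get
\[
\ell(a_n,w)-\ell(a_n,w_n)+\ip{\cK^*\zeta_n}{F(a_n,w)-F(a_n,w_n)}\le2Tn^{-1/2}.
\]
By (H), replacing $(a_n,w_n)$ with $(\hat a,\hat w)$ changes the left side by $o(1)$, uniformly in $w$. Hence
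\begin{equation}\label{wlim}
\sup_w\big(\Delta_w\ell+\ip{\zeta_n}{\cK\Delta_wF}\big)\to0.
\end{equation}

\emph{Step 5: exact adjoint processes.} Let $\tilde\zeta_n$ solve $\tilde\zeta_n=A_n^*\cK^*\tilde\zeta_n+c_n$. By \eqref{approx},
\[
\ip{\zeta_n-\tilde\zeta_n}{h}=\ip{e_n-o_n}{(I-\cK A_n)^{-1}h}.
\]
This tends to $0$ uniformly in $h\in\mathfrak B$. Indeed, Proposition \ref{tools}(iv) handles $e_n1_{S'}$. The terms $e_n1_{S''}$ and $o_n$ tend to $0$ in norm, while $\mathfrak B$ and the inverses are bounded.

Taking $h=\cL v$ with $|v|\le1$ gives $\E\int_0^T|\cL^*(\zeta_n-\tilde\zeta_n)|\varpi\,ds\to0$, so \eqref{ulim} holds for $\tilde\zeta_n$. Taking $h=\cK\Delta_wF$ shows that \eqref{wlim} holds for $\tilde\zeta_n$. By Proposition \ref{tools}(ii), these two statements say that the defect of $(A_n,c_n)$ tends to $0$.
\end{proof}

For smooth data there is only one selection, and the theorem takes a familiar form.

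\begin{corollary}\label{smooth}
Assume (H), and let all coefficients and payoffs be $C^1$ in $a$. Then an optimal control satisfies \eqref{mu} and \eqref{mw}. Moreover, for any admissible $(\hat u,\hat w)$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\frac{d}{d\varepsilon}J(\hat u+\varepsilon v,\hat w)|_{\varepsilon=0}=0$ for all bounded $\mathbb G$-predictable $v$;
\item[(ii)] $\E[H_u(s)|\G_s]=0$ a.e.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{nec}. For the second, use \eqref{id} with $u=\hat u+\varepsilon v$ and $w=\hat w$, so that $\|a-\hat a\|=O(\varepsilon)$. Put $\pi=1$ on $S''$. The expression in braces is bounded in modulus by $\int\omega_\varepsilon|\pi||a-\hat a|d\mu$, where $\omega_\varepsilon\to0$ in measure, $\omega_\varepsilon\le2L$ on $S'$, and $\omega_\varepsilon\le C(1+|a|+|\hat a|)$ on $S''$. Thus $\omega_\varepsilon\pi\to0$ in $L^2$, and the expression is $o(\varepsilon)$. The derivative in (i) therefore equals $\E\int_0^T\E[H_u(s)|\G_s]\cdot v(s)ds$.
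\end{proof}

\begin{remark}
By the generalised Clark--Ocone formula, $q(t,s)$ and $r(t,s,e)$ are the conditional Hida--Malliavin derivatives of $p(t)$, of the kind used in \cite{AO,AOY}. The part of our Hamiltonian that contains $g$ differs from that of \cite{AOY}. If $J=Y(0)$, $\eta=0$ and $g=g(t,s,u)$, then $J=\E\int_0^Tg(0,s,u(s))ds$ and our Hamiltonian is $g(0,s,u)$. The formula printed in \cite{AOY} gives $2g(s,s,u)-g(0,s,u)$, owing to the sign of its memory term.
\end{remark}

\subsection{A maximum principle with zero defect}

We next remove the error under the following assumption.

\medskip\noindent\textbf{Assumption (D).} There is a sequence of numbers $\tau_j\downarrow0$ such that, a.e.\ on $S'$, the limit
\[
F^0(d)=\lim_{j\to\infty}\tau_j^{-1}\big(F(\hat a+\tau_jd,\hat w)-F(\hat a,\hat w)\big)
\]
exists for every $d$.

\medskip
This holds if $b,\sigma,\theta,\eta,g$ have one-sided directional derivatives. Examples are finite compositions of $C^1$ maps, maxima, minima, norms and continuous convex functions. Nothing more is asked of $f,\varphi,\psi$.

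\begin{theorem}\label{exact}
Assume (H) and (D), and let $(\hat u,\hat w)$ be optimal. Then there is a selection such that \eqref{mw} holds and $\E[H_u(s)|\G_s]$ belongs a.e.\ to the closed convex hull of $N_U(\hat u(s))$. In particular, if $U$ is convex, this selection has $\Gamma=0$.
\end{theorem}

\begin{proof}
Again we may take $U$ closed. The map $F^0$ is $L$-Lipschitz, and Definition \ref{der} gives $F^0(a+d)-F^0(a)\in Dd$ for all $a,d$. The function
\[
\ell^0(a)=\int_{S''}\min_{c\in D}c\cdot a\,d\mu
\]
is Lipschitz and superadditive on $\bA$. Let $\mathbf T$ consist of the $v\in\bU$ with $v(s)$ in the polar cone of $N_U(\hat u(s))$ a.e. Let $\mathcal C\subset\bA\times\R$ be the convex cone of all pairs
\[
(h',\gamma')=\Big(\cL v+\sum_{i=1}^m\beta_i\cK\Delta_{w_i}F,\ \sum_{i=1}^m\beta_i\Delta_{w_i}\ell\Big),
\]
with $v\in\mathbf T$, $\beta_i\ge0$ and $w_i$ admissible.

\emph{Step 1: a first order inequality.} We claim that
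\begin{equation}\label{first}
\ell^0(a)+\gamma'\le0\quad\text{whenever }(h',\gamma')\in\mathcal C\text{ and }a=h'+\cK F^0(a).
\end{equation}
Let $\tau\to0$ along $(\tau_j)$. The quotient $\dist(\hat u+\tau v,U)/\tau$ is at most $|v|$ and tends to $0$ a.e.\ (see the Appendix). Hence there are admissible $u_\tau$ with $\|u_\tau-\hat u-\tau v\|=o(\tau)$.

Apply Proposition \ref{tools}(iii) at $(\hat a+\tau a,u_\tau)$, giving weight $\tau\beta_i$ to $w_i$ and the remaining weight to $\hat w$. By (D) and dominated convergence, the limiting value of $R$ is
\[
\tau\big(a-h'-\cK F^0(a)\big)+o(\tau)=o(\tau).
\]
By Definition \ref{der} and Fatou's lemma, the limiting value of $\ell$ is at least $\hat J+\tau(\ell^0(a)+\gamma')+o(\tau)$. Now \eqref{err} proves \eqref{first}.

\emph{Step 2: a multiplier.} For $h\in\bA$ define
\[
V(h)=\sup\{\ell^0(a)+\gamma':\ (h',\gamma')\in\mathcal C,\ a-\cK F^0(a)=h+h'\}.
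\]
By \eqref{first}, $V(0)=0$. By Proposition \ref{tools}(i), $V$ is finite and Lipschitz. Lemma \ref{BP}, applied to $V-\|\cdot\|^2$, gives $h_0,\zeta\in\bA$ such that
\begin{equation}\label{prox}
V(h_0+h)\le V(h_0)+\ip{\zeta}{h}+C\|h\|^2\quad\text{for all }h.
\end{equation}
Since $\mathcal C$ is a convex cone, $V(h_0-\varepsilon h')\ge V(h_0)+\varepsilon\gamma'$ for $(h',\gamma')\in\mathcal C$ and $\varepsilon>0$. Hence
\begin{equation}\label{polar}
\ip{\zeta}{h'}+\gamma'\le0\quad\text{on }\mathcal C.
\end{equation}

\emph{Step 3: the adjoint system.} Put $\pi=\cK^*\zeta$ on $S'$ and $\pi=1$ on $S''$. Let $(a,h',\gamma')$ attain the supremum $V(h_0)$ to within $\varepsilon$. For $d\in\bA$, the triple $(a+d,h',\gamma')$ competes in $V(h_0+h)$, where
\[
h=d-\cK\big(F^0(a+d)-F^0(a)\big),\qquad\|h\|\le C\|d\|.
\]
So \eqref{prox} gives
\[
\ell^0(a+d)-\ell^0(a)+\ip{\cK^*\zeta}{F^0(a+d)-F^0(a)}-\ip{\zeta}{d}\le\varepsilon+C\|d\|^2.
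\]
By the properties of $F^0$ and $\ell^0$ noted above,
\[
\int_S\Big(\min_{A\in D}\pi\cdot Ad-\zeta\cdot d\Big)d\mu\le\varepsilon+C\|d\|^2.
\]
This inequality no longer involves $a$, and $C$ does not depend on $\varepsilon$. Let $\varepsilon\downarrow0$ and then scale $d$ to $0$. The integral is thus nonpositive for every $d\in\bA$. Localising as in the proof of Theorem \ref{nec} and using Lemma \ref{sep}, we get $\zeta\in D^*\pi$ a.e. Hence $\zeta=A^*\cK^*\zeta+c$ for some selection.

For this selection, \eqref{polar} and \eqref{dH} give \eqref{mw}. Finally, let $v$ be the pointwise projection of $\cL^*\zeta$ onto the polar cone of $N_U(\hat u)$. Then $v\in\mathbf T$, and $\|v\|^2=\ip{\zeta}{\cL v}\le0$ by \eqref{polar}. So $\cL^*\zeta$ lies a.e.\ in the bipolar of $N_U(\hat u)$, which is its closed convex hull.
\end{proof}

\section{Existence, uniqueness and stability of solutions}

This section proves Proposition \ref{tools}. The weighted norm for the backward equation is the one used in \cite{AOY}, following Yong \cite{Y}.

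\begin{proof}[Proof of boundedness and of (i)]
Let $X,Y,Z,K$ be given by \eqref{lin}, and let $\beta\ge1$. On $S_1\cup S_2$ we use the weight $\varrho(t)=e^{-\beta t}$ for $t<T$, with $\varrho(T)=\beta^{-1}e^{-\beta T}$. The Cauchy--Schwarz inequality and the It\^o isometry give
\[
\E\int|X|^2\varrho\varpi\,dm_T\le C\int_{S_1\cup S_2}|h|^2\varrho\,d\mu,
\]
with $C$ independent of $\beta$. Splitting $(s,T)$ at its midpoint, we find
\[
\int_{(s,T]}\kappa(t,s)\varrho(t)\varpi(t)m_T(dt)\le\Big(\frac1\beta+2^{1+\alpha}\int_0^\infty y^{-\alpha}e^{-\beta y}dy\Big)\varrho(s)\varpi(s).
\]
Therefore the block of $\cK$ from $S_1\cup S_2$ to itself has weighted norm tending to $0$ as $\beta\to\infty$. The same inequality shows that $\cL$ is bounded and that $a_\xi\in\bA$.

On $S_4$ we use the weight $e^{\beta s}$. For fixed $t$, apply It\^o's formula to $e^{\beta s}|y(s)|^2$, where $y(s)=\E_s[h_3(t)+\int_s^Th_4(t,s')ds']$. This gives
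\[
\E\Big[e^{\beta t}|Y(t)|^2+\int_t^Te^{\beta s}\big(|Z|^2+\|K\|_{L^2(\nu)}^2\big)ds\Big]\le e^{\beta T}\E|h_3(t)|^2+\frac1\beta\E\int_t^Te^{\beta s}|h_4|^2ds.
\]
After integration against $m_0$, we see that the block of $\cK$ from $S_4$ to itself has squared weighted norm at most $(1+T)/\beta$. These estimates also show that all blocks are bounded.

In the order $S_1\cup S_2$, $S_3$, $S_4$, $S''$, the operator $\cK$ is lower triangular, and it has no other diagonal blocks. Give $S_3$ and $S''$ the weight $1$. First choose $\beta$ large. Then multiply the weight of the $j$th group by $\varepsilon^j$, with $\varepsilon$ small. In the resulting equivalent norms, $\|\cK\|\le1/(2L)$. Since the Lipschitz condition on $G$ is pointwise, $\cK G$ is a contraction with constant $1/2$. This proves (i). It also gives
\begin{equation}\label{neu}
\|(\cK A)^j\|\le C2^{-j}\quad\text{whenever }|A|\le L.\qedhere
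\end{equation}
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\zeta\in\bA$ be arbitrary, with $z$- and $k$-components $\zeta^z,\zeta^k$ on $S_4$. By the Riesz theorem there are unique adapted $p\in L^2(\varpi^{-1}m_T\otimes P)$ and $\lambda\in L^2(m_0\otimes P)$ such that, if $a$ is generated by $(X,Y,Z,K,u)$,
\begin{equation}\label{riesz}
\ip{\zeta}{a}=\E\int p\cdot X\,dm_T+\E\int\lambda\cdot Y\,dm_0+\int_{S_4}(\zeta^z\cdot Z+\zeta^k\cdot K)d\mu+\ip{\cL^*\zeta}{u}.
\end{equation}
Define $q,r$ by the last line of \eqref{adj}, and put
\[
\Lambda(t,s)=\lambda(t)+\int_t^s\zeta^z(t,s')dB(s')+\int_t^s\!\!\int_{\R_0}\zeta^k(t,s',e)\tilde N(ds',de).
\]
For the processes in \eqref{lin}, the It\^o isometry yields
\begin{gather*}
\E[p(t)\cdot X(t)]=\E\int_0^t\Big(\kappa\,\E_sp(t)\cdot h_1^b+\sqrt\kappa\,q\cdot h_1^\sigma+\int_{\R_0}\rho\sqrt\kappa\,r\cdot h_2\,d\nu\Big)ds,\\
\E\Big[\lambda(t)\cdot Y(t)+\int_t^T(\zeta^z\cdot Z+\zeta^k\cdot K)ds\Big]=\E\Big[\Lambda(t,T)\cdot h_3(t)+\int_t^T\Lambda(t,s)\cdot h_4(t,s)ds\Big].
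\end{gather*}
Thus $\pi=\cK^*\zeta$ is given by \eqref{pi}, for every $\zeta\in\bA$.

By \eqref{neu}, the equation $\zeta=A^*\cK^*\zeta+c$ has exactly one solution. For it we have $\ip{\zeta}{a}=\ip{\pi}{Aa}+\ip{c}{a}$. Comparing the coefficients of $X,Y,Z,K,u$ with \eqref{riesz} gives \eqref{adj} and the formula for $\cL^*\zeta$.

Conversely, given a solution of \eqref{adj}, define $\pi\in\bF$ by \eqref{pi} and put $\zeta=A^*\pi+c$. The construction above then returns the given solution, so $\pi=\cK^*\zeta$. This proves uniqueness. Formula \eqref{dH} follows from \eqref{pi} and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of (iii)]
Divide $[0,T]$ into $k$ equal intervals, and divide each of them in the proportions $\beta_j$. Let $E_{j,k}$ be the union of the $j$th parts, and set $w^k=w_j$ on $E_{j,k}$. Then $1_{E_{j,k}}\to\beta_j$ weakly$^*$ in $L^\infty(0,T)$. The control $w$ occurs only in the $ds$-integrals of $b,g,f$. These integrals converge, for a.e.\ $(t,\omega)$, to the corresponding convex combinations. By dominated convergence, those of $b$ converge in $\bX$, those of $g$ in $L^2(m_0\otimes P)$, and those of $f$ in $L^1(P)$. In \eqref{lin}, the triple $(Y,Z,K)$ depends isometrically on $h_3(t)+\int_t^Th_4ds$. The assertion follows.
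\end{proof}

\begin{proof}[Proof of (iv)]
Let $\|\cdot\|_*$ be the sum of the $L^4$ norms on the sets $S_i$, $i\ne4$, and of the norm
\[
\Big(\E\int\Big(\int_t^T|h(t,s)|^2ds\Big)^2m_0(dt)\Big)^{1/4}
\]
on $S_4$. Call a subset of $\bA$ or $\bF$ \emph{tame} if, for each $\varepsilon>0$, it lies within $L^2$-distance $\varepsilon$ of a $\|\cdot\|_*$-bounded set. A set dominated by one $L^2$ function is tame, by truncation. Finite sums preserve tameness. So does multiplication by the family of all $A$ with $|A|\le L$.

We show that $\cK$ preserves tameness. Since $\cK$ is bounded, it suffices to consider a $\|\cdot\|_*$-bounded set of functions $h$. Replace $h_1,h_2$ by $0$ wherever $|h|$, $\kappa$ or, on $S_2$, $\rho$ exceeds a constant $M$. By H\"older's inequality, the change is uniformly small in $\bF$ when $M$ is large. For the truncated functions the integrands in the forward equation of \eqref{lin} are bounded. The jump integrand is also dominated by a fixed function in $L^2(\nu)\cap L^4(\nu)$. Hence $\sup_t\E|X(t)|^4\le C_M$ by Kunita's inequality.

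Next, the random variables $\Xi(t)=h_3(t)+\int_t^Th_4ds$ are bounded in $L^4(m_0\otimes P)$. We have $Y(t)=\E_t\Xi(t)$, and $\int_t^T(|Z|^2+\|K\|_{L^2(\nu)}^2)ds$ is the predictable bracket of the martingale $\E_s\Xi(t)$ on $[t,T]$. Every martingale $Q$ starting at $0$ satisfies
\[
\E\langle Q\rangle_T^2\le4\E[Q]_T^2\le C\E|Q_T|^4.
\]
So the images of the truncated functions are $\|\cdot\|_*$-bounded, as required.

It follows that $\mathfrak B$ is tame. By induction, so is $\{(\cK A)^jh:|A|\le L,\ h\in\mathfrak B\}$ for each $j$. By \eqref{neu} the Neumann series converges uniformly, so the set of all $a=(I-\cK A_n)^{-1}h$, $h\in\mathfrak B$, is tame.

Put $\pi_n=\cK^*\zeta_n$. As $\varepsilon_n\pi_n$ is bounded in $\bF$, it remains to prove that $\int_{S'}\varepsilon_n|\pi_n||a|d\mu\to0$ uniformly for $\|a\|_*\le1$. The proof of (ii) shows that on $S_4$, $\pi_n(t,\cdot)$ is the left limit of a martingale whose terminal value is the $S_3$-component of $\pi_n$. By Doob's inequality, $\sup_s|\pi_n(t,s)|$ is bounded in $L^2(m_0\otimes P)$. Use the Cauchy--Schwarz inequality in $s$ on $S_4$, and then H\"older's inequality with exponents $2,4,4$ on each $S_i$. We obtain
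\[
\int_{S'}\varepsilon_n|\pi_n||a|\,d\mu\le C\|\varepsilon_n\|_*\|a\|_*.
\]
Finally, $\|\varepsilon_n\|_*\to0$ by dominated convergence.
\end{proof}

\section{Applications: Ambiguity, and an unavoidable defect}

\subsection{Optimal investment with ambiguity and memory}

We return to \eqref{ex1}--\eqref{ex3}. Define the deterministic functions $\bar p$ and $\bar k$ by
\[
\bar p(T)=1,\qquad\bar p(s)=\int_{(s,T]}k_1(t,s)\bar p(t)m_T(dt),\qquad\bar k(s)=\int_{(s,T]}k_2(t,s)\bar p(t)m_T(dt).
\]
A selection is now a predictable field $g_z(t,s)$ with
\begin{equation}\label{sel}
|g_z|\le\delta,\qquad g_z=-\delta\sign\hat Z\quad\text{on }\{\hat Z\ne0\}.
\end{equation}
Let $\mathcal E(t,s)=\exp(\int_t^sg_z(t,\cdot)dB-\frac12\int_t^sg_z(t,s')^2ds')$. The adjoint system becomes
\begin{gather*}
\Lambda(t,s)=\lambda(t)\mathcal E(t,s),\qquad\lambda(0)=1,\qquad\lambda(s)=\int_{[0,s)}\gamma(t,s)\Lambda(t,s)m_0(dt),\\
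p(T)=\int\Lambda(t,T)m_0(dt),\qquad p(t)=\bar p(t)\E_tp(T),\qquad q(t,s)=\bar p(t)q(T,s).
\end{gather*}

\begin{theorem}
A control $\hat u$ maximises \eqref{ex3} if and only if, for some $g_z$ satisfying \eqref{sel},
\[
\hat u(s)=\bar k(s)\,\E\big[\bar\mu(s)p(T)+q(T,s)\,\big|\,\G_s\big]\quad\text{a.e.}
\]
\end{theorem}

\begin{proof}
The formula says that $\E[H_u(s)|\G_s]=0$. It is necessary by Theorem \ref{exact}. The Picard iterates for $\lambda$ are nonnegative, so $\Lambda\ge0$. Hence every selection satisfies the concavity condition, and Theorem \ref{suf} gives sufficiency.
\end{proof}

For instance, let $\gamma=0$, let $\bar\mu$ be deterministic and let $\mathbb G$ be trivial. Then $\hat Z(t,s)=\bar k(s)\hat u(s)$. Taking for $-g_z(0,s)$ the projection of $\bar\mu(s)$ onto $[-\delta(0,s),\delta(0,s)]$, we see that
\[
\hat u(s)=\bar k(s)\sign(\bar\mu(s))\big(|\bar\mu(s)|-\delta(0,s)\big)^+
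\]
is optimal. The solution stays at the kink whenever $|\bar\mu(s)|\le\delta(0,s)$.

\subsection{A problem in which every selection has positive defect}

\begin{theorem}\label{counter}
There is a problem satisfying (H), with deterministic coefficients, full information and a compact convex control set, whose unique optimal control admits no selection with $\Gamma=0$. Its state equation is a stochastic differential equation with linear drift and a diffusion coefficient that does not depend on the control.
\end{theorem}

\begin{proof}
For $y>0$ put
\[
\vartheta(y)=\log\log(16+1/y),\qquad c(s,y)=\sin(s\vartheta(y)),\qquad \omega(y)=y/\vartheta(y),
\]
and set $c(s,0)=\omega(0)=0$. The function $\vartheta$ is decreasing, $\vartheta>1$, $\vartheta(0+)=\infty$ and $y|\vartheta'(y)|\le1/\vartheta(y)$. Hence, for $0\le s\le2$ and $0<y\le y'\le M$,
\begin{equation}\label{slow}
y\,|c(s,y)-c(s,y')|\le\frac{2y\log(y'/y)}{\vartheta(M)}\le\omega(M).
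\end{equation}
Let $T=2$, $\mathbb G=\mathbb F$ and $U=[0,1]\times[-1,1]$. Let $W$ be a point and $\theta=\eta=g=\psi=0$. Write $X'=(X_1,X_2)$, and consider the system with $X(0)=0$ and
\begin{gather*}
dX_1=1_{\{s\le1\}}u_1ds,\qquad dX_2=u_2ds,\qquad dX_5=dB,\\
dX_3=1_{\{s>1\}}c(s,|X'|)X_1dB,\qquad dX_4=1_{\{s>1\}}c(s,|X'|)X_2dB.
\end{gather*}
For $x'\ne0$, the derivative of $x'\mapsto c(s,|x'|)x'$ differs from $c(s,|x'|)I$ by at most $2/\vartheta(|x'|)$. So this map is Lipschitz, and its Clarke Jacobian at $0$ is contained in $\{\gamma I:|\gamma|\le1\}$. With a constant $C_0$ chosen below, take
\[
\varphi(x)=\tfrac12x_1-|x_3|+x_4x_5,\qquad f=-f_0(|u|),\qquad f_0(y)=C_0\int_0^{4y}\frac{dy'}{\vartheta(y')}.
\]
The function $f_0$ is convex, Lipschitz and $C^1$, with $f_0'(0)=0$. Thus (H) holds with $\alpha=0$.

\emph{The control $\hat u=0$ is the unique optimum.} Let $u$ be admissible and $M=\int_0^2|u|ds$, so that $|X'|\le M$. By \eqref{slow} and an integration by parts,
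\[
\Big|\int_1^2c(s,|X'|)X_2ds\Big|\le\omega(M)+\Big|\int_1^2c(s,M)X_2ds\Big|\le4\omega(M).
\]
The It\^o isometry then gives $\E[X_4(2)X_5(2)]\le4\E\omega(M)$.

Put $x=X_1(1)=X_1(2)\in[0,M]$. By \eqref{slow} and the Burkholder--Davis--Gundy inequality,
\[
\E\Big|X_3(2)-x\int_1^2c(s,x)dB(s)\Big|\le C\,\E\omega(M).
\]
Given $\mathcal F_1$, and on $\{x>0\}$, the last stochastic integral is centred Gaussian with variance $v\ge\frac12(1-1/\vartheta(x))$. Its absolute mean is at least $(v/2)^{1/2}\ge\frac12(1-1/\vartheta(x))$. Since $\omega$ is increasing, we get $\E|X_3(2)|\ge\frac12\E x-(C+1)\E\omega(M)$. Consequently
\[
\E\varphi(X(2))\le C_0\E\omega(M),\qquad C_0:=C+5.
\]
By Jensen's inequality, $\int_0^2f_0(|u|)ds\ge2f_0(M/2)\ge2C_0\omega(M)$. So $J(u)\le-C_0\E\omega(M)$, which is less than $J(0)=0$ unless $u=0$ a.e.

\emph{No selection has zero defect.} We have $\hat X=(0,0,0,0,B)$. A selection is described by a field $\gamma(t,s)\in[-1,1]$, vanishing for $s\le1$, and a random variable $\varsigma\in[-1,1]$, with
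\[
p(2)=(\tfrac12,\ 0,\ \varsigma,\ B(2),\ 0).
\]
The last three components of $H_x$ vanish. So $p_3(t)=p_4(t)=0$ for $t<2$, while $q_4(2,s)=1$. Therefore $p_1(s)=\gamma(2,s)q_3(2,s)$ and $p_2(s)=\gamma(2,s)$ for $s<2$, and
\[
H_{u_1}(s)=1_{\{s\le1\}}\Big(\frac12+\E_s\int_s^2\gamma(2,t)q_3(2,t)dt\Big),\qquad H_{u_2}(s)=\E_s\int_s^2\gamma(2,t)dt.
\]
Condition \eqref{mu} requires $H_{u_1}\le0$ and $H_{u_2}=0$ a.e. The second requirement makes $\int_0^s\gamma(2,t)dt$ a continuous martingale of finite variation, so $\gamma(2,\cdot)=0$ a.e. Then $H_{u_1}=\frac12$ on $[0,1]$, which contradicts the first requirement.
\end{proof}

Thus Assumption (D) cannot be dropped from Theorem \ref{exact}, and one cannot take $\varepsilon=0$ in Theorem \ref{nec}.

\section{Appendix}

\subsection{Some concepts from nonsmooth analysis}

\begin{itemize}
\item The \emph{Clarke Jacobian} $\partial F(a)$ of a locally Lipschitz map between Euclidean spaces is the convex hull of all limits of derivatives at points tending to $a$. It is nonempty, compact and upper semicontinuous in $a$. Moreover, $F(a)-F(a')$ belongs to the convex hull of the sets $\partial F(a'')(a-a')$, with $a''$ on the segment $[a,a']$. See \cite[Propositions 2.6.2 and 2.6.5]{C}. These properties show that $\partial F(\hat a)$ is a derivative set at $\hat a$.
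\item Let $U$ be closed. A vector $n$ is a \emph{proximal normal} at $u\in U$ if $n\cdot(v-u)\le C|v-u|^2$ for some $C$ and all $v\in U$ near $u$. The \emph{limiting normal cone} $N_U(u)$ consists of all limits of proximal normals at points tending to $u$. Its polar is Clarke's tangent cone, and every $v$ in that cone satisfies $\dist(u+\tau v,U)=o(\tau)$ as $\tau\downarrow0$. See \cite[Chapter 6]{RW}.
\item A multifunction with nonempty values and measurable graph, from a complete finite measure space to a Polish space, has a measurable selection \cite[Chapter III]{CV}. The Clarke Jacobians used above are measurable, because their support functions are measurable by the projection theorem. All selections can be modified on null sets so as to have the measurability specified in (H).
\end{itemize}

\begin{lemma}\label{sep}
Let $D$ be a nonempty, closed, bounded, convex set of linear maps from a Hilbert space to a Euclidean space, and put $D^*\pi=\{A^*\pi:A\in D\}$. If $\varepsilon\ge0$ and
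\[
\zeta\cdot d\ge\min_{A\in D}\pi\cdot Ad-\varepsilon|\pi||d|\quad\text{for all }d,
\]
then $\dist(\zeta,D^*\pi)\le\varepsilon|\pi|$.
\end{lemma}

\begin{proof}
The set $D^*\pi$ is convex and weakly compact. Let $\zeta'$ be its nearest point to $\zeta$, and take $d=\zeta'-\zeta$. The minimum equals $\zeta'\cdot d$, so $|d|^2\le\varepsilon|\pi||d|$.
\end{proof}

\subsection{The Borwein--Preiss variational principle}

We use the following case of \cite[Theorem 2.5.2]{BZ}.

\begin{lemma}\label{BP}
Let $\Phi$ be continuous and bounded above on a complete metric space $(\mathcal M,\mathsf d)$. Let $\varepsilon,\delta>0$, and suppose that $\Phi(\hat z)\ge\sup\Phi-\varepsilon$. Then there are points $\bar z$ and $z_0,z_1,\dots$ such that $\mathsf d(\bar z,\hat z)^2\le\varepsilon/\delta$ and the function
\[
z\mapsto\Phi(z)-\delta\sum_{j\ge0}2^{-j}\mathsf d(z,z_j)^2
\]
attains its maximum at $\bar z$, with a maximal value of at least $\Phi(\hat z)$.
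\end{lemma}

\end{document}
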